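# Birth–Death Information Diffusion over Undirected Networks Is PSPACE-Complete to Predict for Generic Coordination Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Jiang, Chen and Liu modeled the forwarding of information as an evolutionary game on a social network, with the aim of predicting the fate of a message. We study whether this prediction can be made efficiently when the network, the payoffs and the current forwarders are known exactly. Fix the birth–death rule, any positive selection intensity, and any symmetric coordination payoffs whose two diagonal entries differ, all rational. We prove that, on simple undirected networks with a given set of initial forwarders, it is PSPACE-complete to distinguish takeover probability close to one from takeover probability close to zero. This holds although the dynamics are monotone and the users have no common clock. Our reduction evaluates quantified Boolean formulas through a hierarchy of time scales, in which slow communities average over faster ones. In contrast, prediction takes randomized polynomial time if one strategy dominates or if the selection intensity decays exponentially.

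## I. Introduction

A message on a social network spreads through many individual decisions, and each user's decision is influenced by those of the neighbors. Advertisers, campaigners and moderators all want to know where this process will end. The question is especially delicate for information that reinforces itself, such as a slogan or a convention, where users gain from acting as their neighbors do [10], [11]. Such information can persist in one community for a very long time while the next community ignores it.

Jiang, Chen and Liu [1] described these decisions by a graphical evolutionary game. Using pair approximation [2], they obtained a cubic differential equation in which the network appears only through two moments of its degree distribution, and they used it to forecast Twitter hashtags. This raises a basic question about their model. Is there an efficiently computable description of a network, however detailed, that determines the final destiny of the information?

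Earlier rigorous work falls into two groups. The first identifies tractable regimes. When the selection intensity tends to zero, limiting equations are known for lattices [3] and for large finite graphs [4]. The first-order term of the takeover probability can then be computed on any graph [5]. For constant fitness, simulation is efficient on all undirected graphs [6]. The second group proves hardness. The closest result is due to Ibsen-Jensen, Chatterjee and Nowak [7], who established PSPACE-completeness for evolutionary dynamics in a model that allows directed links and zero fitness. PSPACE-completeness is also known for majority automata with a prescribed update schedule [8] and for deterministic synchronous spatial games [9].

These hardness results do not cover self-reinforcing information in the model of [1]. There, links are undirected and unweighted, updates occur at random times, and all fitnesses are positive. Most importantly, the dynamics are monotone: an additional forwarder never discourages forwarding. Step-by-step simulation of a machine is then problematic, since Theorem 2 below shows that such a system cannot robustly keep time.

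In this paper, we prove that prediction is nevertheless PSPACE-complete. The result holds under the birth–death rule for every fixed selection intensity and every symmetric coordination matrix with unequal diagonal entries, even if the three payoffs are arbitrarily close. The proof has two main ingredients. First, selection against a local minority lets undirected links carry influence in essentially one direction. Second, a slow community responds to the time average of a faster one, and nested averages evaluate quantifiers without any clock. We know of no earlier PSPACE-hardness result for monotone dynamics with random asynchronous updates.

Several supporting ideas are borrowed. These are redundant bundles [15], two wires per variable [16], random assignments in place of quantifiers [17], layered funnels [19], and the trace of a Markov chain in the study of metastability [18].

Section II formulates the model and Section III states the results. Section IV constructs the hard networks, and Section V concludes. The remaining proofs are in the appendices.

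## II. Graphical Evolutionary Game Formulation

### A. Basic Concepts

A network is a finite, connected, simple, undirected graph $G$ with $N\ge2$ users. User $v$ has degree $d_v$ and either forwards the information ($\eta_v=1$) or does not ($\eta_v=0$). As in [1], both ends of an edge receive $u_{ff}$, $u_{fn}$ or $u_{nn}$ according to whether two, one or none of them forward. The fitness of $v$ is
$$\Psi_v=1-\alpha+\alpha\cdot(\text{total payoff of }v).$$
The payoffs in $(0,1)$ and the selection intensity $\alpha\in(0,1]$ are fixed rational numbers.

Under the birth–death (BD) rule, a user is chosen with probability proportional to fitness and imposes its strategy on a uniformly chosen neighbor. We use the continuous-time version, in which $v$ imposes its strategy on each neighbor at rate $r_v=\Psi_v/(\alpha d_v)$. Let $y_v$ be the fraction of forwarders among the neighbors of $v$, and put $\beta=(1-\alpha)/\alpha$. Then
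$$r_v=\frac{\beta}{d_v}+\begin{cases}\varphi_f(y_v),&\eta_v=1,\\ \varphi_n(y_v),&\eta_v=0,\end{cases}\qquad
\begin{aligned}\varphi_f(y)&=u_{fn}+(u_{ff}-u_{fn})y,\\ \varphi_n(y)&=u_{nn}-(u_{nn}-u_{fn})y.\end{aligned}\tag{1}$$

### B. The Prediction Problem

Eventually all users agree. The *takeover probability* $\rho(G,S)$ is the probability that they all end up forwarding, when $S$ is the initial set of forwarders. There are three kinds of payoffs:

- *Dominance:* $u_{fn}$ lies weakly between $u_{ff}$ and $u_{nn}$.
- *Coordination:* $u_{fn}<\min(u_{ff},u_{nn})$.
- *Anti-coordination:* $u_{fn}>\max(u_{ff},u_{nn})$.

For coordination payoffs, $\varphi_f$ increases and $\varphi_n$ decreases. The process is therefore monotone, or *attractive* in the terminology of [12].

## III. Diffusion Dynamics over Arbitrary Networks

### A. Two Predictable Cases

**Theorem 1:** In each of the following cases, $\rho(G,S)$ can be estimated within $\pm\varepsilon$ in randomized time polynomial in $N$ and $1/\varepsilon$.

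(a) The payoffs are of dominance type.

(b) The payoffs are arbitrary, the selection intensity is $\alpha(t)=\alpha_0e^{-t/t_0}$ with fixed rational $\alpha_0\in(0,1]$ and $t_0>0$, and $v$ acts on each neighbor at rate $\Psi_v/d_v$.

*Proof:* See Appendix A.

**Remarks:** Both parts are elementary, and (a) adapts the potential function of [6]. Case (b) is the form of decay that [1] fitted to hashtag data.

### B. Self-Reinforcing Information

**Theorem 2:** Take coordination payoffs, any network and any initial state. Multiply the fitness of forwarders by $e^h$ and that of the other users by $e^{-h}$. Let $X(t,h)$ be the probability that a given user forwards at time $t>0$. Then
$$t\,|\partial_tX|\le\partial_hX,\qquad\text{and hence}\qquad\int_{-\infty}^{\infty}|\partial_tX(t,h)|\,dh\le\frac1t .$$

*Proof:* See Appendix A.

**Remarks:** This is a stochastic relative of Hirsch's generic convergence theorem for cooperative differential equations [13]. Every interval of length $\Delta$ contains a bias $h$ for which the forwarding probabilities of all users have combined variation at most $N\log T/\Delta$ over $[1,T]$. So the users cannot form a counter that ticks on schedule exponentially often and also tolerates a small bias. One might therefore expect prediction to be easy. Our main theorem shows that it is not.

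**Theorem 3:** Fix rational coordination payoffs with $u_{ff}\ne u_{nn}$, a rational $\alpha\in(0,1]$, and $\varepsilon\in(0,1/2)$. Under the BD rule, the following promise problem is PSPACE-complete under polynomial-time many-one reductions: given a network $G$ and a set $S$ of users, decide whether
$$\rho(G,S)\ge1-\varepsilon\qquad\text{or}\qquad\rho(G,S)\le\varepsilon .$$
If $u_{ff}>u_{nn}$, the problem is hard even when $S$ is a single clique.

*Proof:* See Section IV and Appendices B–D.

**Remarks:** Unless $\mathrm{BPP}=\mathrm{PSPACE}$, no efficient method predicts the final destiny on all networks, even from the full adjacency matrix. The fitness of each user varies by at most the factor $\max(u_{ff},u_{nn})/u_{fn}$, which may be arbitrarily close to one. The theorem concerns the worst case, and it does not contradict the accuracy observed in [1] on random networks.

## IV. Diffusion Dynamics over Networks That Evaluate Formulas

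Exchanging the two strategies and negating the formula if necessary, we assume $u_{ff}>u_{nn}>u_{fn}$. Let $x^*\in(0,1)$ solve $\varphi_f(x^*)=\varphi_n(x^*)$.

The construction has three kinds of parts. *Cells* store bits for tunable times. *Readers* pass these bits on without disturbing them. Two very large cliques, the *anchors*, supply the two strategies and finally decide the outcome.

### A. Cells

A cell is a clique of $M$ users, all joined to the same $p$ users of the non-forwarding anchor. Put $d=M-1+p$. If all other links are ignored and each anchor user acts at rate $u_{nn}$, the number $k$ of forwarders in the cell rises and falls at the rates
$$\lambda_k=k(M-k)\Big[\tfrac\beta d+\varphi_f\big(\tfrac{k-1}d\big)\Big],\qquad
\mu_k=k\Big[(M-k)\Big(\tfrac\beta d+\varphi_n\big(\tfrac kd\big)\Big)+p\,u_{nn}\Big].\tag{2}$$
For $\theta\ge0$ define
$$b_\theta(x)=\log\frac{(1-x)\,\varphi_f\big(\frac x{1+\theta}\big)}{(1-x)\,\varphi_n\big(\frac x{1+\theta}\big)+\theta u_{nn}},\qquad V_\theta(x)=\int_0^xb_\theta .$$

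**Lemma 1:** (a) There are $\theta^*>0$ and $x^*<x_-<x_+<1$ such that $b_{\theta^*}$ is positive on $(x_-,x_+)$ and negative outside $[x_-,x_+]$. Moreover, $V:=V_{\theta^*}$ satisfies $V(x_+)=0$, and $y_+:=x_+/(1+\theta^*)>x^*$.

(b) Fix a rational $\bar x\in(x_-,x_+)$ and put
$$\gamma_k=\prod_{j=1}^{k-1}\frac{\lambda_j}{\mu_j},\qquad W_k=\sum_{\max(k,\bar xM)\le j\le M}\frac{\gamma_j}{\mu_j},\qquad W=W_1 .$$
There is a constant $C_0$ such that, for large $M$ and rational $W^\circ\in[1/M,1]$, an integer $p$ with $W^\circ\le W\le C_0W^\circ$ can be found in time polynomial in $M$ and the length of $W^\circ$. For this $p$,
$$p=\theta^*M+O(\log M),\qquad\log\gamma_k=MV(k/M)+O(\log M).\tag{3}$$

*Proof:* See Appendix B.

**Remarks:** We call a cell *on* if $k\ge\bar xM$ and *off* otherwise. The number $W$ is the expected time spent on as a result of one imported forwarder. A cell that imports forwarders at rate $J$ should therefore be on with odds about $JW$. It switches only on the time scale $e^{IM}$, where $I=-V(x_-)>0$. Thus its sensitivity and its speed can be tuned separately.

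### B. Readers

A reader is a sequence of independent sets in which consecutive sets are completely joined. Each set has far more neighbors in the preceding set than in the following one. Describe a set by its forwarding fraction $x$ and the forwarding fraction $y$ of its neighborhood. We will show that this pair is passed on approximately by the monotone map
$$\mathcal T(x,y)=\Big(\frac{x\varphi_f(y)}{x\varphi_f(y)+(1-x)\varphi_n(y)},\;x\Big).$$
Similarly, suppose a set is fed by nearly unanimous sets of equal size, a fraction $w$ of which forward. Its pair is then close to
$$\iota(w)=\Big(\frac{wu_{ff}}{wu_{ff}+(1-w)u_{nn}},\;w\Big).$$

**Lemma 2:** There is $w^*\in(0,1)$ such that $\mathcal T^l\iota(w)$ tends to $(1,1)$ for $w>w^*$ and to $(0,0)$ for $w<w^*$.

*Proof:* See Appendix B.

We write $a^*=w^*/(1-w^*)$.

### C. The Network

We reduce from the PSPACE-complete problem [14] of evaluating $Q_1X_1\cdots Q_qX_q\,\psi$, where $\psi$ is in conjunctive normal form. Let $\psi_j(X_1,\dots,X_j)$ be the truth value of the formula that remains after the first $j$ variables are fixed.

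The construction uses a small rational square $\delta$, a small $\nu$ with $1/\nu$ an integer, an even integer $L$ and an odd integer $D>L$. These parameters depend only on the payoffs, $\alpha$ and $\varepsilon$.

*1) Gates.* Form an acyclic circuit with fan-in at most three and fan-out at most two, consisting of:

- two *sources* $Y_j,Y_j'$ for each variable;
- two-input AND and OR gates and COPY gates that compute $\psi$, with $Y_j$ in place of $X_j$ and $Y'_j$ in place of $\neg X_j$, ending in a gate $R_q$;
- for each $j$, a majority gate $B_j$ with inputs $Y_j,Y_j',R_j$, and a *quantifier gate* $R_{j-1}$ whose only input is $B_j$;
- a chain of COPY gates fed by $R_0$, whose length is at least $1/\delta$ times the number of other gates.

The threshold $\vartheta_g$ of a gate $g$ is $1/2$ for COPY and OR, and $3/2$ for AND and majority. For $R_{j-1}$ it is $3/8$ if $Q_j=\exists$ and $5/8$ if $Q_j=\forall$. For each of these four thresholds fix a rational $c_g$ within $\delta$ of $a^*/\vartheta_g$. For a source put $c_g=1$.

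List the gates in the order
$$R_0,\;Y_1,Y_1',\;R_1,\;Y_2,Y_2',\;\dots,\;R_{q-1},\;Y_q,Y_q',$$
followed by all remaining gates, each after its inputs. We call these remaining gates *logic gates*. Let $m$ be the total number of gates. By lengthening the chain, we may assume that $m$ is large.

*2) Cells.* Put $K=m^2$. A source has $K_g=1$ cell and every other gate has $K_g=K$ cells. Number the cells $1,\dots,U$ in the order of their gates. Put $z=U^4$ and $M=z^{10}$. Cell $i$ has
$$M_i=M+(U-i)z$$
users, so earlier cells are slower.

*3) Readers.* Put $n_l=z\,\nu^{\lfloor l/2\rfloor-(D+1)/2}$. Gate $g$ has a reader with layers $0,\dots,D$. Each layer $l\le L$ has one block for every cell of $g$, and each later layer has a single block. In an odd layer, every block has $n_l$ users. An even layer has $Kn_l$ users in total, divided equally among its blocks.

The block of a cell in layer $0$ is a subset of that cell. All other blocks are independent sets of new users. Consecutive blocks of the same cell are completely joined. For $l\ge L$, all of layer $l$ is completely joined to layer $l+1$. Thus every user in layers $1,\dots,D-1$ has exactly $\nu$ times as many neighbors in the next layer as in the previous one.

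*4) Inputs.* Put $\bar s_g=Kz/(2K_g)$. For a cell $i$ of $g$, choose $p_i$ by Lemma 1 with $W^\circ=c_g/(u_{ff}\bar s_gn_D)$, and write $W^{(i)}$ for the resulting $W$. Its *input port* consists of
$$s_i=\big\lfloor c_g/(u_{ff}n_DW^{(i)})\big\rfloor\in[\bar s_g/C_0-1,\ \bar s_g]\tag{4}$$
users of the cell outside layer $0$. Join the port completely to layer $D$ of every input gate of $g$. By the fan-out bound, a user in layer $D$ has at most $\nu$ times as many neighbors in ports as in layer $D-1$.

Let $\mathcal C$ be the set of all users created so far, and let $N_0=|\mathcal C|$.

*5) Anchors.* Add cliques $A_n$ and $A_f$ of sizes $H_n=N_0^{100}$ and $H_f$. Join cell $i$ completely to $p_i$ users of $A_n$. Join $n_D$ users of $A_f$ completely to the input port of every source. Join one more user of $A_f$ to $M$ users of $A_n$.

Let $\varrho_n$ be the probability that one forwarder takes over an isolated clique of size $H_n$. Let $\varrho_f$ be the probability that one non-forwarder takes over an isolated clique of size $H_f$. Choose the least $H_f\ge2$ with $\varrho_f\le\sqrt\delta\,UM\varrho_n$.

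The initial set of forwarders is $S=A_f$. All sizes are polynomial in the length of the formula (for $H_f$, see Lemma 3). All tuning is done in exact rational arithmetic in polynomial time.

*Conventions.* Limits are taken as $m\to\infty$. The constants $c,C$ and those in $O(\cdot)$ may depend on all fixed parameters. However, constants with numerical subscripts, and those in $O(\delta)$, $O(\kappa)$ and $O(\nu)$, depend only on the payoffs and $\alpha$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(e^{-cz})$. It remains negligible when multiplied by $2^U$ or by a polynomial in $z$.

### D. Two Laws of the Network

Call a state *clean* if everyone in $A_f$ forwards and no one in $A_n$ does. Let $\tau$ be the first time that an anchor is entirely converted to the other strategy. Let $\pi$ be the expected occupation measure of the clean states before $\tau$, normalized to a probability measure on $\{0,1\}^{\mathcal C}$. We write $\mathbb E$ for expectation under $\pi$. In a clean state, let $J_n$ and $J_f$ be the total rates at which members of $A_n$ and $A_f$ are converted.

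**Lemma 3:** (a) $H_f$ has the same order as $H_n$, and $\varrho_f\ge\sqrt\delta\,UM\varrho_n/C_1$.

(b) The measure $\pi$ is stationary for a generator $\mathcal L=\mathcal L_0+\mathcal L'$. Here $\mathcal L_0$ is the BD dynamics on $\mathcal C$ with the anchors held clean. For each $j\ge1$, the jumps of $\mathcal L'$ that change $j$ users have total rate at most $N_0^{-10j}$.

(c) With $\Gamma=\varrho_n\mathbb EJ_n/(\varrho_f\mathbb EJ_f)$,
$$1-5/\Gamma-o(1)\le\rho(G,S)\le5\Gamma+o(1).$$

*Proof:* See Appendix C.

Let $k_i$ be the number of forwarders in cell $i$, and let $\sigma_i=\mathbf 1\{k_i\ge\bar xM_i\}$ be its *label*. Let $w_g$ be the fraction of the cells of $g$ that are on. Gate $g$ has *value* $1$ if $w_g\ge w^*+\delta$, value $0$ if $w_g\le w^*-\delta$, and no value otherwise. Its output and its drive are
$$o_g=\frac1{u_{ff}n_D}\sum_{v\in\text{layer }D\text{ of }g}\eta_vr_v\in[0,1+o(1)],\qquad a_g=c_g\sum_{g'\text{ an input of }g}o_{g'} .$$
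For a source we put $a_g=1$.

**Lemma 4:** For every small $\delta$, the parameters $\nu,L,D$ can be chosen so that the following hold under $\pi$.

(a) Outside an event of negligible probability, every off cell has $k_i\le\delta M$, and $o_g$ is within $\delta$ of the value of $g$ whenever $g$ has a value.

(b) For every cell $i$ of a gate $g$, and every event $\mathcal A$ determined by $\sigma_1,\dots,\sigma_{i-1}$,
$$\big|\pi(\mathcal A,\sigma_i=1)-\mathbb E[a_g;\mathcal A,\sigma_i=0]\big|\le2\delta\,\pi(\mathcal A,\sigma_i=0)+\mathrm{negl}.\tag{5}$$

*Proof:* See Appendix D.

**Remarks:** By (5), the odds of a cell, given all slower cells, approximately equal its drive averaged over all faster cells. A logic gate is faster than its inputs, so it follows them. A quantifier gate is slower than its input, so it averages it.

### E. Proof of Theorem 3

*Membership.* From every state, the discrete BD chain is absorbed within $N$ steps with probability at least $2^{-\mathrm{poly}(N)}$. Hence $2^{\mathrm{poly}(N)}$ steps determine $\rho$ to any fixed accuracy. The required power of the transition matrix can be evaluated entry by entry in polynomial space, by recursive squaring with polynomially many bits.

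*Conditional odds.* Call a prefix $\omega=(\sigma_1,\dots,\sigma_{i-1})$ *light* if $\pi(\omega)\le e^{-\sqrt z}$. The label vector has a light prefix with probability at most $2^{U+1}e^{-\sqrt z}\le e^{-K}$. If $\omega$ is not light, then (5) and the boundedness of $a_g$ give $\pi(\sigma_i=0\mid\omega)\ge c_1$ and
$$\Big|\frac{\pi(\sigma_i=1\mid\omega)}{\pi(\sigma_i=0\mid\omega)}-\mathbb E[a_g\mid\omega,\sigma_i=0]\Big|\le3\delta.\tag{6}$$
Take $\delta$ small. If the conditional drive in (6) is at least $1.1a^*$, then $\pi(\sigma_i=1\mid\omega)\ge w^*+2\delta$. If it is at most $0.9a^*$, then $\pi(\sigma_i=1\mid\omega)\le w^*-2\delta$.

For a gate with $K$ cells, Azuma's inequality shows that $w_g$ is within $\delta$ of the average of these conditional probabilities, except with probability $2e^{-\delta^2K/2}$. Put $P=2e^{-\delta^2K/2}+e^{-K}$.

*Logic gates.* Say that the inputs of $g$ *force* $1$ if more than $\vartheta_g$ of them have value $1$. Say that they force $0$ if fewer than $\vartheta_g$ of them fail to have value $0$. For each cell of a logic gate, these events are determined by the prefix. By Lemma 4(a), for a prefix that is not light, the conditional drive is at least $\frac43a^*-O(\delta)$ in the first case and at most $\frac23a^*+O(\delta)$ in the second. So the probability that $g$ *misfires*, meaning that it fails to have a forced value, is at most $P$.

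*Quantifier gates.* Call the $j$th pair of sources *valid* if their labels differ, and then let $X_j$ be the label of $Y_j$. Let $P_j$ be the probability that the first $j$ pairs are valid and $R_j$ does not have the value $\psi_j(X_1,\dots,X_j)$. We have just shown that $P_q\le mP$.

Let $\mathcal B_j$ be the union of the event defining $P_j$ and the event that $B_j$ misfires. Consider a cell $i$ of $R_{j-1}$. Suppose that its prefix $\omega$ is not light, makes the first $j-1$ pairs valid, and satisfies $\pi(\mathcal B_j\mid\omega)\le\delta$. Condition on $\omega$ and $\sigma_i=0$. Then $\mathcal B_j$ has probability $O(\delta)$. Applying (5) to $Y_j$ and then to $Y_j'$, each of their four label pairs has probability $\frac14+O(\delta)$.

Outside $\mathcal B_j$, the gate $B_j$ has value $1$ on the pair $(1,1)$, value $0$ on $(0,0)$, and value $\psi_j$ on the two valid pairs. Hence
$$\mathbb E[o_{B_j}\mid\omega,\sigma_i=0]=\frac{1+t}4+O(\delta),$$
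where $t\in\{0,1,2\}$ counts the choices of $X_j$ that make $\psi_j$ true. The threshold $3/8$ separates $t=0$ from $t\ge1$, and $5/8$ separates $t\le1$ from $t=2$. So the conditional drive is at least $\frac65a^*-O(\delta)$ if $\psi_{j-1}$ is true, and at most $\frac45a^*+O(\delta)$ if it is false.

By Markov's inequality, the condition $\pi(\mathcal B_j\mid\omega)\le\delta$ fails for some cell of $R_{j-1}$ with probability at most $K(P_j+P)/\delta$. Therefore
$$P_{j-1}\le K(P_j+P)/\delta+P,\qquad\text{so}\qquad P_0\le(3K/\delta)^q\,mP=o(1),$$
because $q\le m$ and $K=m^2$. With probability $1-o(1)$, the gate $R_0$ and every gate of the final chain therefore have the truth value of the formula.

*Final destiny.* The chain contains all but a fraction $\delta$ of the cells. Up to factors depending only on the payoffs and $\alpha$, the rate $J_f$ equals $M$, and $J_n$ equals $M+M\sum_ik_i$.

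If the formula is true, then with probability $1-o(1)$ at least a fraction $w^*$ of the chain's cells are on. Hence $\mathbb EJ_n\ge c_2UM^2$ and $\Gamma\ge c_3/\sqrt\delta$.

If it is false, then (5) gives $\pi(\sigma_i=1)=O(\delta)$ for every cell of the chain. With Lemma 4(a), this yields $\mathbb EJ_n\le C_2\delta UM^2$ and $\Gamma\le C_3\sqrt\delta$.

For small $\delta$ and large $m$, Lemma 3(c) gives $\rho\ge1-\varepsilon$ in the first case and $\rho\le\varepsilon$ in the second. ∎

## V. Conclusion

We studied how hard it is to predict the final destiny of information in the birth–death model of [1]. Prediction is efficient for dominance payoffs, and for all payoffs when selection fades exponentially. For coordination payoffs with $u_{ff}\neq u_{nn}$ and constant selection intensity, it is PSPACE-complete on simple undirected networks, although the dynamics are monotone.

The hard instances have large degrees and a prescribed set of initial forwarders. We have not settled bounded degree, a single initial forwarder, the tie $u_{ff}=u_{nn}$, anti-coordination payoffs at constant intensity, or the other two update rules of [1].

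## Appendix A: Proofs of Theorems 1 and 2

*Theorem 1(a).* By symmetry assume $u_{ff}\ge u_{fn}\ge u_{nn}$. Put $\omega_v=\beta/d_v+u_{fn}$ and $\Phi=\sum_v\omega_v\eta_v$. Consider an edge between a forwarder $v$ and a non-forwarder $w$. It raises $\Phi$ by $\omega_w$ at rate at least $\omega_v$, and lowers $\Phi$ by $\omega_v$ at rate at most $\omega_w$. So $\Phi$ is a nonnegative submartingale whose jumps have size at least $u_{fn}$.

Each change of state therefore raises $\Phi^2$ by at least $u_{fn}^2$ in expectation. The expected number of changes is at most $N^2(1+\beta/u_{fn})^2$, and repeated simulation estimates $\rho$.

*Theorem 1(b).* Put $\Phi=\sum_v\eta_vd_v^{-1}/\sum_vd_v^{-1}$. The denominator is at least one. An edge as above contributes $(\Psi_v-\Psi_w)/(d_vd_w)$ to the drift of the numerator, which is at most $\alpha(t)(d_v^{-1}+d_w^{-1})$ in absolute value. So the drift of $\Phi$ is at most $N\alpha(t)$ in absolute value.

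The mean of $\Phi$ tends to $\rho$, and at time $T$ it is therefore within $N\alpha_0t_0e^{-T/t_0}$ of $\rho$. It suffices to simulate up to $T=O(\log(N/\varepsilon))$, with total event rate at most $N^2$. ∎

*Theorem 2.* Let $F(a,b)$ be the probability that the user forwards at time $1$, when all rates of changes $0\to1$ are multiplied by $a$ and all rates of changes $1\to0$ by $b$. The process is attractive, so the standard monotone coupling [12, Ch. III] gives $F_a\ge0\ge F_b$. Since $X(t,h)=F(te^h,te^{-h})$,
$$t\,|\partial_tX|=|aF_a+bF_b|\le aF_a-bF_b=\partial_hX .$$
Integrating over $h$ and using $0\le X\le1$ completes the proof. ∎

## Appendix B: Proofs of Lemmas 1 and 2

*Lemma 1(a).* The sign of $b_\theta(x)$ is that of the concave quadratic
$$(1-x)(\varphi_f-\varphi_n)\big(x/(1+\theta)\big)-\theta u_{nn}.$$
For $\theta>0$ it is negative on $[0,x^*]$ and at $1$. For large $\theta$ it is negative on all of $[0,1]$.

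Since $\varphi_f(x)>\varphi_n(1-x)$ for $x>0$, we have $V_0(1)>0$. Also $V_\theta\uparrow V_0$ as $\theta\downarrow0$. By continuity, some $\theta^*>0$ has $\max_{[x^*,1]}V_{\theta^*}=0$. As $V_{\theta^*}(x^*)<0$, the quadratic has two roots $x_-<x_+$ in $(x^*,1)$, and the maximum is attained at $x_+$. At this root $\varphi_f(y_+)>\varphi_n(y_+)$, so $y_+>x^*$.

*Lemma 1(b).* Restrict $\theta=p/M$ to a fixed compact interval in $(0,\infty)$ with rational endpoints and with $\theta^*$ in its interior. There $\log(\lambda_j/\mu_j)=b_\theta(j/M)+O(1/M)$, and $b_\theta(x)-\log(1-x)$ is smooth on $[0,1]$. Summation gives
$$\log\gamma_k=MV_\theta(k/M)+O(\log M),\qquad\log W=M\max_{[\bar x,1]}V_\theta+O(\log M).$$
We have $-C\le\partial_\theta b_\theta\le-c$, and the maximum vanishes at $\theta^*$. So $W$ is exponentially large at one end of the interval and exponentially small at the other.

Take the largest $p$ in the range with $W\ge W^\circ$. Replacing $p$ by $p+1$ changes each rate in (2) by a factor $1+O(1/M)$, and hence changes $W$ by a bounded factor. Thus $W\le C_0W^\circ$. Finally, $\log W=O(\log M)$ forces $\theta=\theta^*+O(\log M/M)$, which gives (3). ∎

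*Lemma 2.* Let $\phi(a)$ be the first coordinate of $\mathcal T(a,a)$. By monotonicity, with inequalities read coordinatewise,
$$a\in(x^*,1):\qquad\phi(a)>a,\quad\mathcal T(a,a)\ge(a,a),\quad\mathcal T^2(a,a)\ge(\phi(a),\phi(a)).\tag{7}$$
The reverse inequalities hold for $a\in(0,x^*)$. So an orbit that enters $(x^*,1]^2$ tends to $(1,1)$, and one that enters $[0,x^*)^2$ tends to $(0,0)$. The corresponding sets of $w$ are disjoint, relatively open intervals containing $1$ and $0$.

Suppose that $w<w'$ both lie in neither set. Write the orbit of $\iota(w)$ as $(x_l,x_{l-1})$, so that
$$\operatorname{logit}x_{l+1}=\operatorname{logit}x_l+b_0(x_{l-1}).$$
The point $x^*$ lies between any two consecutive terms, and $b_0$ is bounded. So the logits of both orbits stay bounded. But $b_0'\ge c$, so their differences $\Delta_l>0$ satisfy $\Delta_{l+1}\ge\Delta_l+c\Delta_{l-1}$ and diverge. This contradiction proves the lemma. ∎

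## Appendix C: Proof of Lemma 3

We use the following *perturbation bound*. If a clique modeled by (2) has $e$ additional outgoing edges, then its true rates differ from (2) by $O(e)$. Indeed, each such edge carries a bounded rate. Moreover, a member with $e'$ additional neighbors has $r_v$ changed by $O(e'/M)$, and it has fewer than $M$ neighbors in the clique.

### A. A Single Anchor

For an isolated clique of size $H$, use (2) with $M=H$ and $p=0$. One forwarder takes over with probability $(\sum_{k=1}^H1/\gamma_k)^{-1}$. Since $b_0$ is smooth, $\log\gamma_k=HV_0(k/H)+O(1)$. The function $V_0$ has a nondegenerate minimum at $x^*$, so this probability has order $H^{-1/2}e^{HV_0(x^*)}$. For one non-forwarder, the order is $H^{-1/2}e^{H(V_0(x^*)-V_0(1))}$. Both exponents are negative, which proves (a).

An *excursion* of an anchor begins when it leaves a unanimous state and ends when it is next unanimous. The excursion *succeeds* if the two unanimous states differ.

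Only $O(N_0^2)$ edges do not lie inside an anchor. As $\lambda_k,\mu_k\ge ck(H-k)$, the relative errors in the rates sum to $o(1)$ over $0<k<H$. The scale functions of the two extreme birth–death chains allowed by these errors give a submartingale and a supermartingale. Hence, given the past at its start, every excursion succeeds with $1+o(1)$ times the probability for the isolated clique.

Next, with $\lambda,\mu$ denoting the true rates, the drift of $(k-x^*H)^2$ is $\lambda+\mu+2(k-x^*H)(\lambda-\mu)$. Here
$$\lambda-\mu=k(H-k)\big[(u_{ff}+u_{nn}-2u_{fn})(k/H-x^*)+O(1/H)\big]+O(N_0^2).$$
The drift is therefore at least $cH^2$ for $0<k<H$, and at least $-CHN_0^2$ at the endpoints. Add these functions for the two anchors and apply optional stopping. This gives:

(∗) From any state, the expected time until both anchors are simultaneously unanimous is at most $C$.

### B. The Trace Chain

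A *disturbance* begins when the process leaves the clean states, and it ends when the process returns to them or at $\tau$. Let $Z$ count the anchor users whose strategy differs from their initial one. Call a change of state *external* if it is not caused along an edge inside an anchor. External changes have total rate $O(N_0^2)$.

While $1\le Z\le cH_n$, internal changes lower $Z$ at a rate that is at least $cH_n$, and at least $1+c$ times the rate at which they raise it. Let $e$ count the external changes after the one that starts the disturbance. For a suitable constant $a>1$, the process $a^ZN_0^{90e}$ is then a supermartingale in this range. Thus $Z$ exceeds $cH_n$ with probability at most $e^{-c'H_n}$, and $e$ reaches $j$ within the range with probability at most $aN_0^{-90j}$. Together with (∗), this also bounds the mean of $e$ over the whole disturbance by $N_0^{-10}$.

Restart the process from its initial state at time $\tau$, and do so repeatedly. The occupation measure up to $\tau$ is invariant for the restarted chain. Hence $\pi$ is stationary for the chain obtained by erasing the time spent in disturbances. Its generator is $\mathcal L_0+\mathcal L'$, where $\mathcal L'$ records the net effect of a disturbance, including a possible restart. For $1\le j\le N_0$, the jumps of $\mathcal L'$ that change $j$ users have rate at most
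$$CN_0^2\big(aN_0^{-90j}+e^{-c'H_n}\big)\le N_0^{-10j}.$$
This proves (b).

### C. The Race between the Anchors

Let $\mathcal N_n$ and $\mathcal N_f$ be the expected numbers of excursions of $A_n$ and $A_f$ begun before $\tau$. Let $\bar t$ be the expected clean time before $\tau$. Every excursion starts with an external change, so the bound on the mean of $e$ gives
$$\mathcal N_n=\bar t\,(\mathbb EJ_n+o(1)),\qquad\mathcal N_f=\bar t\,(\mathbb EJ_f+o(1)).$$
Both $J_n$ and $J_f$ are at least $cM$. Hence $\varrho_n\mathcal N_n/(\varrho_f\mathcal N_f)=(1+o(1))\Gamma$.

Each of these excursions of $A_n$ succeeds with conditional probability at least $\varrho_n/2$, so $\varrho_n\mathcal N_n\le2$. Therefore the probability that some excursion of $A_f$ begun before $\tau$ succeeds is at most $2\varrho_f\mathcal N_f\le5/\Gamma$. Outside this event, $A_n$ is entirely forwarding at time $\tau$, and any current excursion of $A_f$ fails.

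Put $T=e^{N_0^2}$. The probability that an excursion begun in $[\tau,\tau+T]$ succeeds is at most $CN_0^2Te^{-cH_n}=o(1)$. Outside these two events, neither anchor becomes entirely non-forwarding in this period.

On the other hand, start from any state and wait until both anchors are unanimous. Suppose that both forward, but that some user does not. Then the total rate of changes is $O(N_0^2)$, and by connectivity some conversion to forwarding has rate at least $c$. By (∗), there is thus probability at least $e^{-CN_0\log N_0}$ that, within time $CN_0$, either everyone forwards or some anchor is entirely non-forwarding. One of the two happens within time $T$ with probability $1-o(1)$.

Hence $\rho\ge1-5/\Gamma-o(1)$. Exchanging the roles of the anchors gives the upper bound in (c). ∎

## Appendix D: Proof of Lemma 4

Every step uses the identity $\mathbb E[\mathcal LF]=0$ for a suitable function $F$. All total jump rates are polynomial in $z$.

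### A. Test Functions for a Cell

Fix a cell $i$, and write $k,\sigma,W$ for $k_i,\sigma_i,W^{(i)}$. The cell has $O(z^3)$ edges to readers or to $A_f$, and its neighbors in $A_n$ act at rate $u_{nn}+O(N_0/H_n)$. By the perturbation bound, its rates under $\mathcal L_0$ are $\lambda_k+O(z^3)$ and $\mu_k+O(z^3)$. Let $J$ be its upward rate when $k=0$.

Put $\lambda_k^\pm=\lambda_k\pm z^4$ for $1\le k<M_i$, and $\mu_k^\pm=\mu_k\mp z^4$ for $1\le k\le M_i$. Define $\gamma_k^\pm$ and $W_k^\pm$ from these rates as in Lemma 1. The relative changes sum to $O(z^4\log M/M)$, so these quantities equal $\gamma_k$ and $W_k$ up to a uniform factor $1+o(1)$. Set
$$\Delta_k^\pm=W_k^\pm/\gamma_k^\pm,\qquad T^\pm(k)=\Delta_1^\pm+\dots+\Delta_k^\pm .$$
Direct substitution gives $\lambda_k^\pm\Delta_{k+1}^\pm-\mu_k^\pm\Delta_k^\pm=-\sigma$ for $k\ge1$, where the first term is absent at $k=M_i$.

Consecutive increments differ by a factor of at most $CM\le N_0^2$. Hence Lemma 3(b) gives $|\mathcal L'T^\pm|\le\Delta^\pm_{\max(k,1)}$. The slack between $z^4$ and $O(z^3)$ absorbs this term, and we obtain
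$$\begin{aligned}\mathcal LT^+&\le(J+1)W_1^+\mathbf 1\{k=0\}-\sigma-\Delta_k^+\mathbf 1\{k\ge1\},\\ \mathcal LT^-&\ge JW_1^-\mathbf 1\{k=0\}-\sigma .\end{aligned}\tag{8}$$
Taking expectations in the first line shows that $\mathbb E\Delta^+_{\max(k,1)}$ is at most polynomial in $z$. This has two consequences.

First, the mean rate of absolute change of $T^+$, that is, the expected sum over jumps of the rate times the absolute change, is at most polynomial in $z$.

Second, fix a small $\zeta>0$. By (3), $\Delta_k^+\ge e^{cM}$ when $\zeta\le k/M_i\le x_+-\zeta$. So this range of $k$ has negligible probability. It contains a neighborhood of $\bar xM_i$, and jumps of size $cM$ have negligible rate. Therefore *the mean rate at which labels change is negligible*.

Finally, (3) and the shape of $V$ give
$$T^\pm(M_i)=e^{IM_i+O(\log M)},\qquad h_i:=\frac{T^+(k)}{T^+(M_i)}=\sigma+O(e^{-cM})\quad\text{if }k/M_i\notin(\zeta,\bar x).\tag{9}$$
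Indeed, the increments are largest near $k=x_-M_i$. They are exponentially smaller for $k\le\zeta M_i$ and for $k\ge\bar xM_i$.

### B. A Tracking Principle

Let $Z\subset\mathcal C$ have at least $z$ users and forwarding fraction $x_Z$. Let $\lambda$ and $\mu$ be the rates under $\mathcal L_0$ at which its number of forwarders rises and falls. Let $\mathcal A$ be an event determined by the labels, and let $\xi\in[0,1]$.

*Claim.* Suppose that $\mu-\lambda\ge c(1+\lambda+\mu)$ on $\mathcal A\cap\{x_Z\ge\xi\}$, outside a negligible event. Then $\pi(\mathcal A,\,x_Z\ge\xi+\zeta)$ is negligible for each fixed $\zeta>0$. The analogous statement holds for lower bounds.

To prove it, let $F=e^{c'z(x_Z-\xi)}$ and $t=c'z/|Z|\le c'$. For small $c'$, wherever the drift assumption holds,
$$\mathcal LF/F\le-t(\mu-\lambda)+t^2(\lambda+\mu)+o(t)\le-ct/2 .$$
Where $x_Z<\xi$, both $F$ and $\mathcal LF$ are at most polynomial. Take $c'$ so small that $e^{c'z}$ times the exceptional probability, and $e^{c'z}$ times the mean rate of label changes, are still negligible. Stationarity applied to $F\mathbf 1_{\mathcal A}$ then shows that $\mathbb E[F;\mathcal A]$ is at most polynomial. Markov's inequality proves the claim.

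Applied to a whole cell, the claim shows that $k/M_i>x_++\zeta$ is negligible. Thus, outside a negligible event, $k_i/M_i$ is within $\zeta$ of $\sigma_ix_+$ for all $i$. This gives the first statement of Lemma 4(a).

### C. Readers Transmit Forward

Fix the entire label vector. All statements in this subsection hold outside a negligible event, uniformly in that vector. The claim is applied to a bounded number of successive layers, and a union bound over blocks and label vectors is harmless.

Within one block, all non-forwarders are converted at a common rate $A$, and all forwarders at a common rate $B$. Then
$$\mu-\lambda=|Z|(A+B)\Big(x_Z-\frac A{A+B}\Big),\qquad\lambda+\mu\le|Z|(A+B).$$
By the claim, any deterministic bound on $A/(A+B)$ passes to $x_Z$, with an arbitrarily small fixed loss.

For a block in layer $l$, write $(x_l,y_l)$ for its forwarding fraction and that of its neighborhood. In layer $0$, with $x=k/M_i$ and $y=x/(1+\theta^*)$, we have
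$$A/M_i=x\varphi_f(y)+o(1),\qquad B/M_i=(1-x)\varphi_n(y)+\theta^*u_{nn}+o(1).$$
Since $b_{\theta^*}(x_+)=0$, the pair $(x_0,y_0)$ is arbitrarily close to $(x_+,y_+)$ for an on cell. It is arbitrarily close to $(0,0)$ for an off cell.

For a later block, the neighbors on the far side contribute a share $O(\nu)$ of both the neighborhood and the rates. Also $\beta/d_v=o(1)$. So, except at the merging step $l=L$,
$$(x_l,y_l)\ge(a,b)\quad\Longrightarrow\quad(x_{l+1},y_{l+1})\ge\mathcal T(a,b)-O(\nu)\tag{10}$$
for deterministic $a,b$, and likewise for upper bounds.

Fix a small $\kappa>0$ and some $a_0\in(x^*,y_+)$. On $[a_0,1-\kappa]$, the gain $\phi(a)-a$ in (7) is bounded below. Also $\phi(\kappa/2)<\kappa/2$. If $\nu$ is small in terms of $\kappa$, these margins exceed the losses in two steps of (10). Therefore, for every sufficiently large even $L$:

- an on cell has $x_L,y_L\ge1-\kappa$;
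- an off cell has $x_l,y_l\le\kappa$ for all $l\le L$.

At the merging step, the tracking principle now gives $(x_{L+1},y_{L+1})=\iota(w_g)+O(\kappa)+O(\nu)$.

We choose the parameters in the order $D-L$, $\kappa$, $\nu$, $L$. By Lemma 2, take $D-L$ odd and so large that $\mathcal T^{D-L-1}\iota(w^*\pm\delta)$ are within $\delta/8$ of $(1,1)$ and $(0,0)$, respectively. For small $\kappa$ and $\nu$, monotonicity and (10) then place $(x_D,y_D)$ within $\delta/4$ of the correct corner whenever $g$ has a value. Since $o_g=x_D\varphi_f(y_D)/u_{ff}+o(1)$, Lemma 4(a) follows. The integer $L$ may still be increased.

### D. Readers Hardly Transmit Backward

Let $\mathcal B\subset\{\sigma_i=0\}$ be determined by the labels. Call a quantity *tiny* if it is $o(1)\pi(\mathcal B)+\mathrm{negl}$. Let $F$ be the number of forwarders in any subset of $\mathcal C$. Stationarity for $F\mathbf 1_{\mathcal B}$ shows that $\mathbb E[\mathcal L_0F;\mathcal B]$ is tiny.

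On $\mathcal B$, outside a negligible event, $\mathcal L_0k\le-cMk+O(z^3)$. Hence
$$\mathbb E[k;\mathcal B]\ \text{ is tiny.}\tag{11}$$

Let $e_l=(K/K_g)n_ln_{l+1}=\nu^le_0$ be the number of edges from the block of cell $i$ in layer $l\le L$ to the next layer. Put $m_l=\mathbb E[x_l;\mathcal B]$. For $1\le l<L$, on $\mathcal B$ and outside a negligible event, the rates of the block in layer $l$ satisfy
$$\lambda\le(\varphi_f(\kappa)+o(1))\,e_{l-1}(x_{l-1}+\nu x_{l+1}),\qquad\mu\ge(1-\kappa)\varphi_n(\kappa)\,e_{l-1}x_l .$$
Put $q_0=(1+u_{fn}/u_{nn})/2<1$. For small $\kappa$, balancing the two rates gives
$$m_l\le q_0(m_{l-1}+\nu m_{l+1})+\text{tiny}.$$
Take $\nu$ so small that $q_1=q_0/(1-\nu)<1$. By (11), $m_0$ is tiny. Induction then gives $m_l\le q_1\nu\,m_{l+1}+\text{tiny}$ for all $l<L$. Hence
$$m_1\le(q_1\nu)^{L-1}\pi(\mathcal B)+\text{tiny}.$$

Let $J^{\rm back}\le C_4e_0x_1$ be the rate at which the cell's own reader converts its members to forwarding. Since $\bar s_gn_D=\nu^De_0/2$, the tuning gives $W\le C_5\nu^{-D}/e_0$. Consequently
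$$\mathbb E[WJ^{\rm back};\mathcal B]\le C_4C_5\,\nu^{-(D-L)-1}q_1^{L-1}\pi(\mathcal B)+\text{tiny}\le\delta\,\pi(\mathcal B)+\text{tiny},\tag{12}$$
once $L$ is large. This choice is possible because $D-L$ and $\nu$ are already fixed.

### E. The Balance Law

It suffices to prove (5) when $\mathcal A$ specifies all of $\sigma_1,\dots,\sigma_{i-1}$, since we can then sum over at most $2^U$ such events. Let $\chi\in[0,1]$ be the product over $j<i$ of $h_j$ or $1-h_j$, according to whether $\mathcal A$ requires $\sigma_j=1$ or $\sigma_j=0$. By (9), $\mathbb E|\chi-\mathbf 1_{\mathcal A}|$ is negligible.

Apply stationarity to $\chi T^\pm$, where $T^\pm$ belongs to cell $i$. It shows that $|\mathbb E[\chi\,\mathcal LT^\pm]|$ is at most $T^\pm(M_i)$ times the mean rate of absolute change of $\chi$. By Subsection A and (9), this is at most
$$z^{O(1)}\sum_{j<i}e^{I(M_i-M_j)}\le z^{O(1)}e^{-Iz},$$
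which is negligible. Multiply (8) by $\chi$, drop the term $-\Delta_k^+\mathbf 1\{k\ge1\}$, take expectations, and replace $\chi$ by $\mathbf 1_{\mathcal A}$. We obtain
$$W_1^-\,\mathbb E[J;\mathcal A,k=0]-\mathrm{negl}\le\pi(\mathcal A,\sigma_i=1)\le W_1^+\,\mathbb E[J+1;\mathcal A,k=0]+\mathrm{negl}.\tag{13}$$

When $k=0$, forwarders enter only through the input port or from the cell's own reader. Thus
$$J=s_in_Du_{ff}\sum_{g'}o_{g'}+J^{\rm back}.$$
For a source, the sum is replaced by $1+o(1)$, because the users of $A_f$ act at rate $u_{ff}+o(1)$. In both cases (4) gives
$$WJ=(1+o(1))\,a_g+WJ^{\rm back}.$$
We also have $W_1^\pm=(1+o(1))W$ and $W=o(1)$.

Finally, put $\mathcal B=\mathcal A\cap\{\sigma_i=0\}$. By (11), $\mathbb E[a_g;\mathcal A,k=0]$ differs from $\mathbb E[a_g;\mathcal B]$ by a tiny amount. By (12), the backward term contributes at most $\delta\pi(\mathcal B)$ plus a tiny amount. Substituting into (13) proves (5). ∎
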